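# Exact Recovery of Separated ReLU Networks from a Number of Samples Nearly Linear in the Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Training a one-hidden-layer ReLU network with weight decay amounts to minimizing the total variation of a measure. We prove that, with high probability, the global minimizers of this problem recover a fixed network with $s$ neurons in dimension $d$ exactly from $sd^{3/2}$ noiseless samples, up to logarithms and a fixed power of $1/\Delta$. The inputs may follow any normalized sub-Gaussian law with an independent Gaussian component of size $\Delta$. The neurons must be $\Delta$-separated, and their hyperplanes must meet the data with density at least $\Delta$. Biases and arbitrary output signs are allowed, and the width may be exponential in $d$. The rate $sd^{3/2}$ is optimal for this estimator, up to logarithms, when $\Delta$ is constant and $\log s\ll d\leqslant s$. Under Gaussian label noise we obtain an in-sample squared error of order $sd^{3/2}/m$ from $m$ samples. The proof is a golfing scheme for non-smooth features, which corrects the shape of the certificate as well as its interpolation error.

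## 1. Introduction

### 1.1 Off-the-Grid Recovery of Neural Networks

We study the identification of a neural network from its values at random inputs. A neuron is a point $x=(w,b)$ of the unit sphere $\mathcal X\subset\mathbb R^{d+1}$, and an input $z\in\mathbb R^d$ is encoded as $\omega=(z,1)$. A signed measure $\mu$ on $\mathcal X$ defines the network
$$f_\mu(z)\stackrel{\text{def.}}{=}\int_{\mathcal X}\varphi_\omega(x)\,\mathrm d\mu(x),\qquad \varphi_\omega(x)\stackrel{\text{def.}}{=}\langle\omega,x\rangle_+ .$$
The unknown network is $\mu_0=\sum_{i=1}^s a_i\delta_{x_i}$, with $a_i\neq0$. For i.i.d. inputs $z_1,\dots,z_m$, we observe $y=\Phi\mu_0+\varepsilon$, where $\Phi\mu=(f_\mu(z_k))_{k=1}^m$ and $\varepsilon$ is a noise vector.

We equip $\mathbb R^m$ with $\langle p,p'\rangle_m=\frac1m\sum_kp_kp'_k$. The estimators are the BLASSO and its noiseless limit:
$$\min_\mu\ \tfrac12\|\Phi\mu-y\|_m^2+\lambda|\mu|(\mathcal X),\tag{$\mathcal P_\lambda$}$$
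$$\min_\mu\ \{|\mu|(\mathcal X)\ ;\ \Phi\mu=\Phi\mu_0\}.\tag{$\mathcal P_0$}$$

By homogeneity, the total variation corresponds to a squared Euclidean penalty on all weights and biases (Neyshabur et al., 2015). In particular, if $\mu_0$ solves $(\mathcal P_0)$, then so does every interpolating network of smallest weight decay, for any prescribed width at least $s$. We ask how many samples force all solutions to coincide with $f_{\mu_0}$.

### 1.2 Previous Works

The analysis of total variation minimization by dual certificates goes back to De Castro and Gamboa (2012) and Candès and Fernandez-Granda (2014). Our starting point is Poon, Keriven and Peyré (2018). They extend the golfing scheme of Gross (2011) and Candès and Plan (2011) to measures, and show that a number of random features nearly linear in $s$ suffices for every separated measure, whatever its signs.

ReLU networks are one of their motivating examples, and they leave the non-linearities of Bach (2017) as a direction for further work. Their theorem needs twice differentiable features and a kernel that decays away from the diagonal, as do its successors (Poon et al., 2019, 2023). The ReLU has neither property.

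For ReLU networks, Akiyama and Suzuki (2021) treat orthogonal neurons with positive output weights and no biases. Their inputs are uniform on the sphere, and the sample size is polynomial. Wang et al. (2022) locate a phase transition at $m=2d$ for a planted linear model, and give deterministic recovery conditions for several neurons. Del Grande et al. (2026) prove sparsity of the minimizers, and stability under assumptions on the certificate.

For separated neurons and the Gaussian population loss, Zhou et al. (2021) and Zhou and Ge (2024) build test functions and certificates from Hermite polynomials of high degree. We borrow from them the idea that high degrees decouple the neurons. We know of no published bound that is nearly linear in the width for all separated networks.

### 1.3 Contributions

Our first contribution (Theorem 3) is such a bound. Under the separation and smoothness conditions of Definition 2, about $sd^{3/2}$ samples give exact recovery, up to a fixed power of $\log(m)/\Delta$. The neurons need not be random, incoherent or linearly independent, and the inputs need not be Gaussian.

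Our second contribution (Theorem 4) is robustness under the same conditions. For Gaussian noise, it includes an in-sample rate of order $sd^{3/2}/m$.

Finally, Theorem 5 shows that the exponent $3/2$ cannot be lowered for wide networks, although a network has only $s(d+1)$ parameters.

All these results concern global minimizers. We make no claim about the cost of computing them.

## 2. Dual Certificates

### 2.1 Certificates and Recovery

The neurons $x$ and $-x$ differ by an affine function of $z$. We therefore use
$$\operatorname{dist}(x,x')=\min(\|x-x'\|,\|x+x'\|),\qquad \delta(x)=\min_i\operatorname{dist}(x,x_i).$$
Let $\sigma_i=\operatorname{sign}(a_i)$. Partition $\mathcal X$ into symmetric Borel cells $\mathcal X_i$ on which $\delta(x)=\operatorname{dist}(x,x_i)$. Write $\Phi^*p=\frac1m\sum_kp_k\varphi_{\omega_k}$.

The following variant of Theorem 1 of Poon et al. (2018) is proved in Appendix A.

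**Theorem 1** *Let $A\geqslant1$, and suppose that the $\omega_k$ span $\mathbb R^{d+1}$. Assume the following.*

*(i) Some $\eta=\Phi^*p$ satisfies $\eta(x_i)=\sigma_i$ and $-1+1/A\leqslant\sigma_i\eta\leqslant1-\delta^2/A$ on $\mathcal X_i$, for all $i$.*

*(ii) For each $j$ and $\epsilon=\pm1$, there is $p'$ with $\|p'\|_m\leqslant A\sqrt s$ such that $\psi=\Phi^*p'-\epsilon\mathbf 1_{\mathcal X_j}$ satisfies $\psi(x_i)=0$, $|\psi|\leqslant A$ and $\sigma_i\psi\leqslant A\delta^2$ on $\mathcal X_i$, for all $i$.*

*Then $\mu_0$ solves $(\mathcal P_0)$. Every solution $\hat\mu$ is supported on $\{\pm x_i\}_i$, has $\hat\mu(\{x_i,-x_i\})=a_i$, and satisfies $f_{\hat\mu}=f_{\mu_0}$ on $\mathbb R^d$.*

*If moreover $\lambda>0$ and $\|\varepsilon-\lambda p\|_m\leqslant A\lambda\sqrt s$, then every solution of $(\mathcal P_\lambda)$ satisfies*
$$\|\Phi(\hat\mu-\mu_0)\|_m\leqslant2A\lambda\sqrt s,\qquad \int\delta^2\,\mathrm d|\hat\mu|\leqslant A^3\lambda s,\qquad \max_j|\hat\mu(\mathcal X_j)-a_j|\leqslant3A^4\lambda s .$$

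### 2.2 The Effect of the Kinks

For a signed measure $\pi$ on inputs, write $\pi[f]=\int f\,\mathrm d\pi$ and $\eta_\pi(x)=\pi[\langle\omega,x\rangle_+]$. The measure $\pi=\frac1m\sum_kp_k\delta_{\omega_k}$ is said to have *weights* $p$, and then $\eta_\pi=\Phi^*p$. With $t_i=\langle\omega,x_i\rangle$, define
$$\Psi_0\pi=\pi[\omega],\qquad\Psi_i\pi=\pi[\mathbf 1_{t_i>0}\,\omega],\qquad R_{i,x}(\omega)=\langle\omega,x\rangle_+-\mathbf 1_{t_i>0}\langle\omega,x\rangle ,$$
and let $\Psi=(\Psi_0,\dots,\Psi_s)$. Then
$$\eta_\pi(x)=\langle\Psi_i\pi,x\rangle+\pi[R_{i,x}],\qquad \eta_\pi(x)-\eta_\pi(-x)=\langle\Psi_0\pi,x\rangle,\tag{1}$$
$$0\leqslant R_{i,x}\leqslant|\langle\omega,x-x_i\rangle|\ \mathbf 1\{|t_i|\leqslant|\langle\omega,x-x_i\rangle|\}.\tag{2}$$

If $\Psi_i\pi=\sigma_ix_i$, then $\sigma_i\eta_\pi(x)=1-\frac12\|x-x_i\|^2+\sigma_i\pi[R_{i,x}]$ on $\mathcal X$. The available margin is quadratic in $\|x-x_i\|$, whereas a sample close to the hyperplane $t_i=0$ contributes a term that grows linearly. One such sample, with a weight of the wrong sign, can destroy the certificate.

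## 3. Main Contributions

### 3.1 Acceptable models

**Definition 2 (Acceptable model)** *Let $0<\Delta\leqslant1/2$. The input law and the neurons $x_i=(w_i,b_i)$ form a $\Delta$-acceptable model if the following hold.*

1. *The input is $z=\xi+\Delta g$, with $g\sim\mathcal N(0,\mathrm{Id}_d)$ independent of $\xi$, and $\mathbb E\exp(\langle z,u\rangle^2/4)\leqslant2$ for all unit vectors $u$.*
2. *$\operatorname{dist}(x_i,x_j)\geqslant\Delta$ for $i\neq j$.*
3. *For each $i$, $\|w_i\|\geqslant\Delta$ and the density of $t_i$ at $0$ is at least $\Delta$.*

The last condition says that the data see the kink of each neuron. No condition is placed on the amplitudes $a_i$.

### 3.2 Main results

For $\rho\in(0,1)$, put $L=\log(em/\rho)$ and $\mathcal L=(L/\Delta)^C$, where $C$ is a sufficiently large absolute constant.

**Theorem 3** *Consider a $\Delta$-acceptable model, and assume that*
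$$m\geqslant\mathcal L\,s\,d^{3/2}.\tag{3}$$
*With probability at least $1-\rho$, the measure $\mu_0$ solves $(\mathcal P_0)$, and every solution $\hat\mu$ satisfies $f_{\hat\mu}=f_{\mu_0}$ on $\mathbb R^d$. Moreover, $\hat\mu$ is supported on $\{\pm x_i\}_i$ and $\hat\mu(\{x_i,-x_i\})=a_i$.*

**Theorem 4** *Under the assumptions of Theorem 3, let $\lambda>0$ and suppose that one of the following holds.*

*(a) The noise is arbitrary and $\lambda\geqslant\|\varepsilon\|_m/\sqrt s$.*

*(b) The noise is $\mathcal N(0,\varsigma^2\mathrm{Id}_m)$, independent of the inputs, and $\lambda\geqslant\mathcal L\varsigma d^{3/4}/\sqrt m$ is fixed.*

*With probability at least $1-\rho$, every solution of $(\mathcal P_\lambda)$ satisfies*
$$\|\Phi(\hat\mu-\mu_0)\|_m\leqslant\mathcal L\lambda\sqrt s,\qquad\int\delta^2\,\mathrm d|\hat\mu|\leqslant\mathcal L\lambda s,\qquad\max_i|\hat\mu(\mathcal X_i)-a_i|\leqslant\mathcal L\lambda s .$$

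In case (b), the smallest allowed $\lambda$ does not depend on $s$. It gives an in-sample squared error of at most $\mathcal L^4\varsigma^2sd^{3/2}/m$, whatever the amplitudes.

**Theorem 5** *There are absolute constants $c_0,C_0>0$ with the following property. Let $s$ be even and $C_0\log s\leqslant d\leqslant s$. Let the inputs be standard Gaussian, and let $x_i=(w_i,0)$ with $w_i$ independent and uniform on the unit sphere. Fix signs with $\sum_i\sigma_i=0$. If*
$$m\leqslant c_0\,s\,d^{3/2}/(\log s)^{3/2},$$
*then, with probability at least $1-1/s$, the model is $\frac13$-acceptable and no solution of $(\mathcal P_0)$ satisfies $f_{\hat\mu}=f_{\mu_0}$.*

**Remark 6 (Scope)** In Theorems 3 and 4, the network is fixed before the inputs are drawn. We have not optimized $C$, and in low dimension the power of $1/\Delta$ can exceed $s$. Theorem 5 gives optimality over the class of acceptable models when $C_0\log s\leqslant d\leqslant s$. Particular networks, and narrower ones, may need fewer samples.

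### 3.3 Sketch of proof

**Limit certificates.** To each neuron we attach *packets*: functions supported near its hyperplane, with many vanishing moments across it. Packets at different neurons are almost orthogonal, even after restriction to a thin slab around a third hyperplane, except for few pairs. This yields a certificate for $m=\infty$ with squared norm about $s$ (Appendices B and C).

**Sweeping.** In each slab $|t_i|\leqslant\tau$, we keep only weights of sign $-\sigma_i$. The other weights are transported out of the slabs by short Gaussian steps, in the spirit of balayage in potential theory. The relative error is about $\sqrt{s\tau}$ (Appendix D). The certificate is then valid within distance about $\tau/\sqrt d$ of each neuron.

**The golfing scheme.** At a larger distance $r$, sampling creates errors of order $r^{3/2}$, which exceed the quadratic margin. We measure them for each neuron and each dyadic scale. With fresh samples, we then add a downward cusp that dominates each of them.

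A few of these cusps can be very sharp, so we control their norms in mean square over the neurons. This is reminiscent of the treatment of exceptional sets by Candès and Tao (2005). One step contracts the errors by about
$$\sqrt{s\tau}+\sqrt{d^{3/2}/(m\tau)},$$
and (3) allows both terms to be small (Appendices E and F).

### 3.4 Examples

**Gaussian inputs.** Let $z\sim\mathcal N(0,\Sigma)$ with $\frac14\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}$, and suppose $|b_i|\leqslant\|w_i\|$. Conditions 1 and 3 hold with $\Delta=1/20$, so only separation remains to be checked. At constant separation, $s$ can be exponential in $d$.

**Smoothed data.** Let $z=\xi+g/2$, where $\mathbb Ee^{\langle\xi,u\rangle}\leqslant e^{\|u\|^2/4}$ for all $u$. The law of $\xi$ may be discrete, clustered or supported on a curve. By Chebyshev's inequality, $|\langle\xi,w_i\rangle|\leqslant\|w_i\|$ with probability at least $1/2$. Hence, if $|b_i|\leqslant\|w_i\|$, conditions 1 and 3 hold with an absolute constant $\Delta$.

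## 4. Conclusion

The nearly linear dependence on sparsity in off-the-grid compressed sensing extends to separated ReLU networks with smoothed sub-Gaussian inputs. For wide networks, the kinks cost a factor $\sqrt d$ over the parameter count in the worst case. The optimal power of $\Delta$, and a matching bound on the out-of-sample error under noise, are not addressed here.

## Appendix A. Proof of Theorem 1

We use the Bregman argument of Burger and Osher (2004). Let $\nu=\hat\mu-\mu_0$ and $\mathcal D=|\hat\mu|(\mathcal X)-\int\eta\,\mathrm d\hat\mu$. Split $\hat\mu=\hat\mu^++\hat\mu^-$, where $\hat\mu^+$ is the part that has sign $\sigma_i$ on each $\mathcal X_i$. By (i),
$$|\hat\mu|(\mathcal X)-|\mu_0|(\mathcal X)=\mathcal D+\langle p,\Phi\nu\rangle_m,\qquad\int\delta^2\,\mathrm d|\hat\mu^+|+|\hat\mu^-|(\mathcal X)\leqslant A\mathcal D .$$
Since $\delta^2\leqslant2$, we get $\int\delta^2\,\mathrm d|\hat\mu|\leqslant2A\mathcal D$. By (ii), $\int\psi\,\mathrm d\nu=\int\psi\,\mathrm d\hat\mu\leqslant A^2\mathcal D$. Using both values of $\epsilon$,
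$$|\nu(\mathcal X_j)|\leqslant A^2\mathcal D+A\sqrt s\,\|\Phi\nu\|_m .$$

For $(\mathcal P_0)$, we have $\Phi\nu=0$. Thus $\mu_0$ is optimal and every solution has $\mathcal D=0$, which gives the support and the masses. The function $f_\nu$ is then affine and vanishes at the samples, so it is zero.

For $(\mathcal P_\lambda)$, comparing the objective at $\hat\mu$ and at $\mu_0$ gives
$$\tfrac12\|\Phi\nu\|_m^2+\lambda\mathcal D\leqslant\langle\varepsilon-\lambda p,\Phi\nu\rangle_m .$$
Hence $\|\Phi\nu\|_m\leqslant2A\lambda\sqrt s$ and $\mathcal D\leqslant A^2\lambda s/2$, and the three bounds follow. ∎

## Appendix B. Notations and first properties

In Appendices B to F, the assumptions of Theorem 3 hold. The notation $X\lesssim Y$ means $X\leqslant(L/\Delta)^cY$ for an absolute constant $c$.

**Parameters.** Let $\gamma=(\Delta/L)^{C_1}$ and $C=4C_1+1$. The absolute constant $C_1$ is chosen last, and *no hidden exponent depends on it*. Let $\tau$ and $r_0$ be the powers of two with
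$$1\leqslant\frac{\gamma^2m\tau}{d^{3/2}}<2,\qquad\frac12<\frac{r_0L\sqrt d}{\tau}\leqslant1 .$$
By (3),
$$s\tau\leqslant\gamma^2,\qquad d^{3/2}/(m\tau)\leqslant\gamma^2,\qquad r_0\geqslant1/m.\tag{4}$$
We also set $\theta=\Delta/(8L)$, $\alpha=\Delta^4/(16L)$ and $K=\lceil L^2/\theta^2\rceil$.

A quantity is *negligible* if it is at most $m^ce^{-L^2/c}$ for an absolute $c$. An event is *rare* if its probability is negligible. Since $m\geqslant2^C$, we may assume that negligible quantities are smaller than the fixed powers of $\rho/m$ with which they are compared.

For a fixed vector $x$, the event $|\langle\omega,x\rangle|>L\|x\|$ is rare. So is $\|\omega\|>L\sqrt d$, by Jensen's inequality over the coordinates. We remove rare events from expectations by Cauchy–Schwarz without further comment.

By Jensen's inequality, $\xi$ is also sub-Gaussian. We replace its law by its conditional law given
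$$\max_i|\langle\xi,w_i\rangle+b_i|\leqslant L.\tag{5}$$
This changes the law of the whole sample negligibly in total variation. The tail bounds persist, and the density of $t_i$ at $0$ remains at least $\Delta/2$.

A function $P$ of $(\xi,g)$ is identified with the measure $P[f]=\mathbb E[Pf(\omega)]$. The weights we construct may depend on the latent pairs $(\xi_k,g_k)$, since only their existence matters.

**Slabs.** Let $S_i(u)=\{|t_i|\leqslant u\}$ for $u<1$, and let $S_i(u)$ be the whole space for $u\geqslant1$. Then $\mathbb P(S_i(u)\mid\xi)\lesssim u$. Define
$$\|P\|_{(i)}^2=\sup_{u\geqslant\tau}\ u^{-1}\,\mathbb E[P^2\mathbf 1_{S_i(u)}]\ \geqslant\ \|P\|_{L^2}^2 .$$

**Coordinates at a neuron.** Let $n_i=(w_i,0)/\|w_i\|^2$ and $\zeta_i=\omega-t_in_i$. Then $\zeta_i\perp x_i$. Given $\xi$, the variable $t_i$ is independent of $\zeta_i$ and has a Gaussian density $\phi_i(\cdot\mid\xi)$ with standard deviation at least $\Delta^2$.

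Let $\mathbb P_i$ be obtained by reweighting the law of $\xi$ with the density $\phi_i(0\mid\xi)/\mathbb E\phi_i(0\mid\xi)\lesssim1$. Put
$$W_i=\frac{\phi_i(0\mid\xi)}{\phi_i(t_i\mid\xi)\ \mathbb E\phi_i(0\mid\xi)},\qquad\text{so that}\qquad\mathbb E[W_iF(t_i,\zeta_i)]=\int_{\mathbb R}\mathbb E_iF(t,\zeta_i)\,\mathrm dt.\tag{6}$$
By (5) and the choice of $\alpha$, we have $1\lesssim W_i\lesssim1$ on $S_i(\alpha)$.

Any $x\in\mathbb R^{d+1}$ can be written as $x=\beta x_i+x'$, with $\beta=\langle n_i,x\rangle$, $x'=(w',b')$ and $w'\perp w_i$. Then
$$\langle\omega,x\rangle=\beta t_i+Z,\qquad Z=\langle\zeta_i,x\rangle=\langle z,w'\rangle+b'.\tag{7}$$
For $x\in\mathcal X$, we have $|\beta|\leqslant1/\Delta$ and $\|x'\|\geqslant\operatorname{dist}(x,x_i)/\sqrt2$.

**Lemma 7** *In (7), $(\mathbb E_iZ^8)^{1/8}\lesssim\|x'\|\lesssim(\mathbb E_iZ^2)^{1/2}$, and $|Z|\gtrsim\|x'\|$ with $\mathbb P_i$-probability $\gtrsim1$. The matrix $M_i=\mathbb E_i\zeta_i\zeta_i^\top$ on $x_i^\perp$ and the matrix $M_0=\mathbb E\omega\omega^\top$ have inverses of norm $\lesssim1$.*

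**Proof** The upper bound follows from sub-Gaussianity. The Gaussian component of $z$ gives $(\mathbb E_iZ^2)^{1/2}\geqslant\Delta\|w'\|$, and the triangle inequality gives $|b'|\lesssim(\mathbb E_iZ^2)^{1/2}+\|w'\|$. This proves the lower bound. The probability estimate is the Paley–Zygmund inequality.

For $x\perp x_i$ we have $\|x'\|\geqslant\|x\|$, which bounds $M_i^{-1}$. The same argument applies to $M_0$. ∎

A *packet at $j$* is a function $F=W_jf(t_j)U$ with the following properties:

- The *profile* $f\in L^2(\mathbb R)$ is supported in $[-\alpha,\alpha]$ and is orthogonal to polynomials of degree at most $K$.
- Either $U=1$, or $U=\langle\zeta_j,o\rangle$ for a unit vector $o$.

By (6), $\|F\|_{L^2}\lesssim\|f\|_2$ and $\Psi_0F=0$.

**Lemma 8** *Let $u\geqslant1/m$.*

*(a) If $F$ is a packet at $j$ and $x\in\mathcal X$ has $\operatorname{dist}(x,x_j)\geqslant\Delta/2$, then $\|F[\mathbf 1_{\langle\omega,x\rangle>0}\,\omega]\|$ is at most a negligible multiple of $\|f\|_2$.*

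*(b) If $i\neq j$, $f$ is any square-integrable function supported in $[-\alpha,\alpha]$, and $U$ is as above, then $\mathbb E[(W_jf(t_j)U)^2\mathbf 1_{S_i(u)}]\lesssim u\|f\|_2^2$.*

*(c) If $F_j$ is a packet at $j$ with profile $f_j$ for each $j\neq i$, then*
$$\mathbb E\Big[\Big(\sum_{j\neq i}F_j\Big)^2\mathbf 1_{S_i(u)}\Big]\lesssim u\sum_{j\ne i}\|f_j\|_2^2 .$$

**Proof** *Decorrelation.* Let $\bar w=w_j/\|w_j\|$. Let $V\subset\mathbb R^d$ be a subspace at distance at least $\theta$ from $\bar w$, with orthogonal projector $\mathsf P_V$. Let $F'=W_jf(t_j)U'(\zeta_j)$, where $f$ is supported in $[-\alpha,\alpha]$ and orthogonal to polynomials of degree less than $K$, and $U'$ is a polynomial of degree at most 2. We claim that
$$\|\mathbb E[F'\mid\xi,\mathsf P_Vg]\|_{L^2}\leqslant3\sup_{k\geqslant K}(k+2)(1-\theta^2)^{k/2}\,\|F'\|_{L^2}.\tag{8}$$
The factor on the right is negligible, because $K\theta^2\geqslant L^2$.

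To prove (8), fix $\xi$. The Hermite expansion of $W_jf(t_j)$ in $\langle g,\bar w\rangle$ contains only degrees $k\geqslant K$. The Wiener chaos expansion of $F'$ therefore consists of symmetrizations of tensors $\bar w^{\otimes k}\otimes A$, where $A$ is a symmetric tensor of order $l\leqslant2$ on $\bar w^\perp$. Such a symmetrization has norm $\binom{k+l}{l}^{-1/2}\|A\|$.

Conditioning applies $\mathsf P_V$ to every tensor factor (Janson, 1997, Chapter 4), and leaves a norm of at most $(1-\theta^2)^{k/2}\|A\|$. For each $l$, the terms with different $k$ are orthogonal before and after conditioning. Summing over the three values of $l$ proves (8).

*A dichotomy.* Let $x=(w,b)\in\mathcal X$ have $\operatorname{dist}(x,x_j)\geqslant\Delta/2$, and use (7) at $j$. Then $\|x'\|\geqslant\Delta/3$, and there are two cases.

- *Transversal case:* $\|w'\|\geqslant\theta$. Then $\bar w$ is at distance at least $\theta$ from $\mathbb Rw$, and $Z$ has density $\lesssim1$ under $\mathbb P_j$.
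- *Parallel case:* $\|w'\|<\theta$. Then $|b'|\geqslant\Delta/4$, so $|Z|\geqslant\Delta/8$ outside a rare event. Outside that event, $\beta t+Z$ has constant sign and modulus at least $\Delta/16$ for $|t|\leqslant\alpha$.

(a) For a unit vector $o'$, we have $\langle\omega,o'\rangle=t_j\langle n_j,o'\rangle+\langle\zeta_j,o'\rangle$. Hence $F\langle\omega,o'\rangle$ is a sum of two functions of the type $F'$. In the transversal case, apply (8) with $V=\mathbb Rw$. In the parallel case, apply (6): the integral in $t$ vanishes outside the rare event.

(b) Take $x=x_i$ and $u<1$. In both cases, $\mathbb P_j(|\beta t+Z|\leqslant u)\lesssim u$ uniformly in $|t|\leqslant\alpha$. Also $|U|\lesssim1$ outside a rare event. Now apply (6) and $W_j\lesssim1$. The case $u\geqslant1$ follows directly from (6).

(c) The function $F_l\mathbf 1_{S_i(u)}$ depends only on $\xi$ and $\mathsf P_{V_l}g$, for a subspace $V_l$ of dimension at most 3. By (8), $\mathbb E[F_jF_l\mathbf 1_{S_i(u)}]$ is a negligible multiple of $\|f_j\|_2\|f_l\|_2$, unless $x_j$ lies within $\theta$ of $V_l\times\mathbb R$ and $x_l$ lies within $\theta$ of $V_j\times\mathbb R$.

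For fixed $l$, the projections of these exceptional $x_j$ onto $V_l\times\mathbb R$ are $\Delta/2$-separated points in a unit ball of dimension at most 4. There are thus at most $(5/\Delta)^4$ of them. For the exceptional pairs, use $2|F_jF_l|\leqslant F_j^2+F_l^2$ and (b). ∎

Finally, let $\Pi$ be the orthogonal projector of $L^2(-\alpha,\alpha)$ onto polynomials of degree at most $K$, with $\Pi f$ extended by zero. Then $f-\Pi f$ is a packet profile. Since the Legendre polynomials are bounded by 1,
$$\|\Pi f\|_\infty\leqslant\frac{(K+1)^2}{2\alpha}\|f\|_1\lesssim\|f\|_1.\tag{9}$$

## Appendix C. Limit certificates

**Lemma 9** *For each $i$, there is a linear map $v\mapsto Q_{i,v}$ on $\mathbb R^{d+1}$ such that $\Psi_iQ_{i,v}=v$. The function $Q_{i,v}$ is a sum of two packets at $i$ whose profiles have supremum norm $\lesssim\|v\|$. The function $\eta_i=\eta_{Q_{i,x_i}}$ satisfies, on $\mathcal X$,*
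$$1-\eta_i(x)\gtrsim\operatorname{dist}(x,x_i)^2,\qquad1+\eta_i(x)\gtrsim1 .$$

**Proof** Let $\chi(t)=(1-4t^2)_+^3$. For $\ell\leqslant\alpha$, to be chosen below, set
$$B(t)=\binom{2K}{K}^{-1}\sum_{|k|\leqslant K}(-1)^k\binom{2K}{K+k}\,\chi\Big(\frac{(K+1)t}{\ell}-k\Big).$$
This is an even $\mathscr C^2$ function supported in $[-\ell,\ell]$, with $B(0)=1$. It is a finite difference of order $2K$, so it is orthogonal to polynomials of degree less than $2K$. The bumps do not overlap, which gives
$$1-|B(t)|\geqslant\min(t^2,1)/(K+1).\tag{10}$$

Given $v$, put
$$Y=\big\langle\zeta_i,\ M_i^{-1}(v-\langle v,x_i\rangle n_i)\big\rangle,\qquad G(t)=B(t)(\langle v,x_i\rangle-tY),\qquad Q_{i,v}=W_iG''(t_i).$$
By (6) and integration by parts,
$$\Psi_iQ_{i,v}=\mathbb E_i[G(0)n_i-G'(0)\zeta_i]=v,\qquad\eta_{Q_{i,v}}(x)=|\beta|\,\mathbb E_iG(-Z/\beta),$$
where the last expression is zero if $\beta=0$.

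Now take $v=x_i$. The function $\eta_i$ is even and positively homogeneous, so it suffices to consider $x=x_i+x'$, that is, $\beta=1$. Then $\|x\|\geqslant\Delta$ and
$$\eta_i(x)=\mathbb E_i[B(Z)(1+ZY)],\qquad\mathbb E_i[1+ZY]=\langle x,x_i\rangle\leqslant\|x\| .$$
For $b\in[0,1]$ and $a\in\mathbb R$, one has $b|1+a|\leqslant1+a-\frac12(1-b)+24a^4$, as is seen by separating $|a|\leqslant1/2$ from $|a|>1/2$. Therefore
$$|\eta_i(x)|\leqslant\|x\|-\tfrac12\mathbb E_i[1-|B(Z)|]+24\,\mathbb E_i(ZY)^4 .$$
By (10) and Lemma 7, the first expectation is $\gtrsim\min(\|x'\|^2,1)$ and the second is $\lesssim\|x'\|^4$, uniformly in $\ell$. So there is $h_0\in(0,1]$, independent of $\ell$ and with $h_0\gtrsim1$, such that $\|x\|-|\eta_i(x)|\gtrsim\|x'\|^2$ whenever $\|x'\|\leqslant h_0$.

Suppose that $\|x'\|>h_0$, and take $\sqrt\ell\leqslant h_0/4$. If $\|w'\|\geqslant\sqrt\ell$, the Gaussian component of $Z$ gives $\mathbb P_i(|Z|\leqslant\ell)\lesssim\sqrt\ell$. Otherwise $|b'|\geqslant h_0/2$, and Markov's inequality for $|\langle z,w'\rangle|$ gives the same bound. Hence
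$$|\eta_i(x)|\leqslant\mathbb P_i(|Z|\leqslant\ell)+\ell\,\mathbb E_i|Y|\lesssim\sqrt\ell .$$
Choose $\ell$ to be a fixed power of $\Delta/L$ for which this is at most $\Delta/2\leqslant\|x\|/2$.

Since $\operatorname{dist}(x/\|x\|,x_i)\leqslant2\|x'\|$, we have proved that $1-|\eta_i|\gtrsim\operatorname{dist}(\cdot,x_i)^2$ on $\mathcal X$. Finally, $\eta_i(\pm x_i)=1$ and $\eta_i$ has Lipschitz constant $\lesssim1$. It can thus be negative only at distance $\gtrsim1$ from $\pm x_i$, which gives $1+\eta_i\gtrsim1$. ∎

**Measuring errors.** Let $\mathcal R$ be the set of powers of two in $[r_0,1]$. Its cardinality is $\lesssim1$. For $r\in\mathcal R$, define
$$N_0(\pi)=\sup_{\mathcal X}|\eta_\pi|,\qquad N_{i,r}(\pi)=\frac1r\sup\{|\pi[R_{i,x}]|\ ;\ x\in\mathcal X,\ \|x-x_i\|\leqslant2r\},$$
$$N(\pi)=\max\Big\{N_0(\pi),\ \max_{i,r}N_{i,r}(\pi),\ \Big(\frac1s\sum_{i,r}\frac{N_{i,r}(\pi)^2}{r}\Big)^{1/2}\Big\}.$$
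For $v=(v_0,\dots,v_s)$, write $\|v\|_\infty=\max_i\|v_i\|$. By (1), $\|\Psi\pi\|_\infty\leqslant2N(\pi)$.

Let $\mathcal X_i^+=\{x\in\mathcal X_i\ ;\ \langle x,x_i\rangle\geqslant0\}$, on which $\delta(x)=\|x-x_i\|$. We also use the one-sided, sublinear functional
$$\Gamma(\pi)=\max\Big\{N_0(\pi),\ \max_i\ \sup_{x\in\mathcal X_i^+,\ \delta(x)\geqslant r_0}\frac{\sigma_i\pi[R_{i,x}]}{\delta(x)^2}\Big\}.$$

**States.** A *state* $q=(v,c)$ consists of interpolation data $v\in(\mathbb R^{d+1})^{s+1}$ and cusp coefficients $c_{i,r}\geqslant0$, for $1\leqslant i\leqslant s$ and $r\in\mathcal R$. Put
$$\kappa_i^2=\sum_r\frac{c_{i,r}^2}{r},\qquad\|q\|=\max\Big\{\|v\|_\infty,\ \max_{i,r}c_{i,r},\ \Big(\frac1s\sum_i\kappa_i^2\Big)^{1/2}\Big\}.$$
With $\bar r=\min(r,\alpha)$, define
$$k_i=\sum_rc_{i,r}\,\bar r^{-1}\mathbf 1_{[-\bar r,\bar r]},\qquad\mathsf C_i=W_ik_i(t_i)\geqslant0 .$$
Note that $\|k_i\|_1\lesssim\|q\|$ and $\|k_i\|_2\lesssim\kappa_i$.

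**Lemma 10** *There is a function $P_q$, depending linearly on $q$, such that $\Psi P_q=v$ and the following hold.*

*(a) $\Gamma(P_q)\lesssim\|q\|$. Both $\|P_q\|_{L^2}$ and $\|P_q+\sigma_i\mathsf C_i\|_{(i)}$ are $\lesssim\sqrt s\,\|q\|$.*

*(b) To every measure $e$ with $N(e)<\infty$ corresponds a state $q(e)$ with*
$$\|q(e)\|\lesssim N(e),\qquad\Psi(e+P_{q(e)})=0,\qquad\Gamma(e+P_{q(e)})\lesssim N(e).$$

*(c) For $q^\star=((0,\sigma_1x_1,\dots,\sigma_sx_s),0)$, the difference $\eta_{P_{q^\star}}-\sigma_i\eta_i$ is negligible on $\mathcal X_i$.*

**Proof** Let $Q_v=\langle M_0^{-1}v_0,\omega\rangle+\sum_iQ_{i,v_i}$. Then $\Psi_0Q_v=v_0$. By Lemma 8(a), $\Psi_iQ_v=v_i+A_iv_0$ up to a negligible multiple of $\|v\|_\infty$, for matrices with $\|A_i\|\lesssim1$.

The map $v\mapsto\Psi Q_v$ is therefore invertible, and its inverse has norm $\lesssim1$ for $\|\cdot\|_\infty$. On vectors with $v_0=0$, the inverse is negligibly close to the identity. Set
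$$P_q=Q_{v'}-\sum_i\sigma_iW_i\,(k_i-\Pi k_i)(t_i),$$
where $v'$ is determined by $\Psi P_q=v$. By (6), (9) and Lemma 8(a), the image of the sum under $\Psi$ has norm $\lesssim\|q\|$. Hence $\|v'\|_\infty\lesssim\|q\|$.

A point $x\in\mathcal X_i$ is at distance at least $\Delta/2$ from every other neuron. By Lemma 8(a), the packets at $j\neq i$ contribute negligibly to $\eta_{P_q}(x)$ and to $P_q[R_{i,x}]$. This proves (c).

Apart from these packets, $P_q$ equals $-\sigma_i\mathsf C_i+E$, where
$$E=\langle M_0^{-1}v'_0,\omega\rangle+Q_{i,v_i'}+\sigma_iW_i\,(\Pi k_i)(t_i).$$
By (9), $|E|\lesssim\|q\|$ outside a rare event, and $\|E\|_{L^4}\lesssim\|q\|$. Together with (6) and the bound on $\|k_i\|_1$, this gives $N_0(P_q)\lesssim\|q\|$. Together with Lemma 8(c), it gives the bound on $\|P_q+\sigma_i\mathsf C_i\|_{(i)}$. The bound on $\|P_q\|_{L^2}$ follows, since $\kappa_i\leqslant\sqrt s\|q\|$.

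Let $x\in\mathcal X_i^+$ with $\delta(x)\geqslant r_0$, and choose $r\in\mathcal R$ with $r\leqslant\delta(x)\leqslant2r$. By (2), $R_{i,x}\leqslant L\delta(x)\mathbf 1_{S_i(L\delta(x))}$ outside a rare event. Thus $|E[R_{i,x}]|\lesssim\|q\|\delta(x)^2$.

In the coordinates (7), $R_{i,x}\geqslant|Z|/2$ whenever $t_iZ<0$ and $|t_i|\leqslant\Delta|Z|/2$. By (6), Lemma 7 and $\bar r\leqslant\delta(x)$,
$$\mathsf C_i[R_{i,x}]\geqslant c_{i,r}\,\mathbb E_i\Big[\frac{|Z|}2\min\Big(1,\frac{\Delta|Z|}{2\bar r}\Big)\Big]\gtrsim c_{i,r}\,\delta(x).$$
Consequently, for some $A_\star\lesssim1$,
$$\sigma_iP_q[R_{i,x}]\leqslant A_\star\|q\|\,\delta(x)^2-c_{i,r}\,\delta(x)/A_\star.\tag{11}$$
This completes (a).

For (b), take $v=-\Psi e$ and $c_{i,r}=A_\star N_{i,r}(e)$. Since $|e[R_{i,x}]|\leqslant\delta(x)N_{i,r}(e)$, the last term of (11) dominates the contribution of $e$. ∎

## Appendix D. Sweeping weights out of the slabs

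Let $\mathcal B=\bigcup_iS_i(\tau)$. For a power of two $h\in[\tau,1]$, replace $g$ by $\sqrt{1-h^2}\,g+hg'$, where $g'$ is an independent copy of $g$, and keep $\xi$ fixed. Denote the resulting input by $\omega^h$ and the associated Markov operator by $T_h$. This Ornstein–Uhlenbeck operator is self-adjoint.

For fixed $x$, the event $|\langle\omega^h-\omega,x\rangle|>Lh\|x\|$ is rare. We also have the pointwise bound
$$T_h\mathbf 1_{S_i(u)}\lesssim\min(1,u/h)\,\mathbf 1_{S_i(4\max(u,Lh))}+e^{-L^2/2}.\tag{12}$$
Indeed, given $(\xi,g)$, the new value of $t_i$ is Gaussian with standard deviation in $[\Delta^2h,h]$. Outside the slab on the right of (12), we have $h<1/2$, and (5) shows that the mean of this Gaussian is at distance at least $Lh$ from $[-u,u]$.

Let $H=H(\xi,g)$ be the smallest $h$ with $T_h\mathbf 1_{\mathcal B}\leqslant1/2$. It exists for large $C_1$, because $T_1\mathbf 1_{\mathcal B}\lesssim s\tau\leqslant\gamma^2$.

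**Lemma 11** *For $u\geqslant1/m$, we have $\mathbb P(\{H=h\}\cap S_i(u))\lesssim u\tau/h$.*

**Proof** Let $h'$ be the largest power of two not exceeding $\min(h/2,\alpha/(4L))$, so that $h'\gtrsim h$. If $h'/\tau$ is bounded by a fixed power of $L/\Delta$, the claim follows from $\mathbb P(S_i(u))\lesssim u$. We may therefore assume that $h'/\tau$ exceeds a suitably large fixed power.

On $\{H=h\}$, we have $T_{h'}\mathbf 1_{\mathcal B}>1/2$. Let $f=\mathbf 1_{[-4Lh',4Lh']}$. By (12), $\sum_jf(t_j)\gtrsim h'/\tau$, and this remains true without the term $j=i$.

Consider the packets $F_j=W_j(f-\Pi f)(t_j)$. By (9), $\sum_j|W_j\,(\Pi f)(t_j)|\lesssim sh'\leqslant\gamma^2h'/\tau$. For large $C_1$, it follows that $\sum_{j\neq i}F_j\gtrsim h'/\tau$ on $\{H=h\}$. Chebyshev's inequality and Lemma 8(c) give
$$\mathbb P(\{H=h\}\cap S_i(u))\lesssim ush'\,(\tau/h')^2\lesssim u\tau/h.\qquad∎$$

**Lemma 12** *For every $D\in L^2$, there is a function $D^\flat$ vanishing on $\mathcal B$ such that $\|D^\flat\|_{L^2}\lesssim\|D\|_{L^2}$, $\|D^\flat\|_{(i)}\lesssim\|D\|_{(i)}$, and*
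$$N_0(D^\flat-D)\lesssim\sqrt\tau\,\|D\|_{L^2},\qquad N_{i,r}(D^\flat-D)\lesssim\sqrt\tau\,\min\big(\|D\|_{L^2},\ \sqrt r\,\|D\|_{(i)}\big).$$

**Proof** Define
$$D^\flat=\mathbf 1_{\mathcal B^c}\sum_hT_h\Big(\frac{D\,\mathbf 1_{H=h}}{T_h\mathbf 1_{\mathcal B^c}}\Big).$$
There are $\lesssim1$ values of $h$, and $|D^\flat|\leqslant2\sum_hT_h|D|$. By Jensen's inequality, self-adjointness and (12), for $u\geqslant\tau$,
$$\mathbb E[(T_h|D|)^2\mathbf 1_{S_i(u)}]\leqslant\mathbb E[D^2\,T_h\mathbf 1_{S_i(u)}]\lesssim u\|D\|_{(i)}^2 .$$
Since $T_h$ is also a contraction of $L^2$, both norm bounds follow.

Self-adjointness further gives
$$(D^\flat-D)[f]=\sum_h\mathbb E\Big[D\,\mathbf 1_{H=h}\,\frac{\mathbf 1_{\mathcal B^c}(\omega^h)}{T_h\mathbf 1_{\mathcal B^c}}\,\big(f(\omega^h)-f(\omega)\big)\Big],\tag{13}$$
where the fraction is at most 2 on $\{H=h\}$. Put
$$M(u)=\|D\mathbf 1_{S_i(u)}\|_{L^2},\qquad J_h(u)=\mathbb E[|D|\,\mathbf 1_{H=h}\,\mathbf 1_{S_i(u)}].$$
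By Lemma 11, $J_h(u)\lesssim M(u)\sqrt{u\tau/h}$ for $u\geqslant1/m$.

For $f=\langle\omega,x\rangle_+$ with $x\in\mathcal X$, the term $h$ of (13) has modulus $\lesssim hJ_h(1)\lesssim\sqrt\tau\|D\|_{L^2}$. This bounds $N_0$.

Now let $f=R_{i,x}$ with $\|x-x_i\|\leqslant2r$. Outside a rare event, (2) gives $f\leqslant2Lr\mathbf 1_{S_i(2Lr)}$ at both $\omega$ and $\omega^h$, and both $t_i$ and $\langle\omega,x\rangle$ move by at most $Lh$.

*Case $h\leqslant r$.* If the move does not cross the hyperplane $t_i=0$, then $f$ changes by at most $Lh\mathbf 1_{S_i(3Lr)}$. If it does cross, then $|t_i|\leqslant Lh$ and $f$ changes by at most $2Lr$. The term $h$ of (13) therefore has modulus
$$\lesssim hJ_h(3Lr)+rJ_h(Lh)\lesssim r\sqrt\tau\,M(3Lr).$$

*Case $h>r$.* We bound $f(\omega)$ and $f(\omega^h)$ separately, using (12) for the latter. The term has modulus
$$\lesssim rJ_h(2Lr)+\frac{r^2}{h}J_h(8Lh)\lesssim r\sqrt\tau\,\sqrt{r/h}\ M(8Lh).$$

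In both cases, we conclude with $M(u)\leqslant\min(\|D\|_{L^2},\sqrt u\|D\|_{(i)})$ for $u\geqslant\tau$. The rare events contribute a negligible multiple of $\|D\|_{L^2}$, which is absorbed because $r,\tau\geqslant1/m$. ∎

## Appendix E. Concentration inequalities

Let $\epsilon_k$ be independent Rademacher signs and $\mathsf q\geqslant2$. Besides symmetrization, we use two classical inequalities (Ledoux and Talagrand, 1991, Chapter 4).

- *Contraction.* If the $\chi_k$ are 1-Lipschitz and vanish at 0, and $\Theta\subset\mathbb R^n$ is bounded, then
$$\Big\|\sup_{\vartheta\in\Theta}\Big|\sum_k\epsilon_k\chi_k(\vartheta_k)\Big|\Big\|_{L^{\mathsf q}}\leqslant2\,\Big\|\sup_{\vartheta\in\Theta}\Big|\sum_k\epsilon_k\vartheta_k\Big|\Big\|_{L^{\mathsf q}}.$$
- *Khintchine–Kahane.* For Euclidean vectors $u_k$, we have $\|\sum_k\epsilon_ku_k\|_{L^{\mathsf q}}\leqslant c\sqrt{\mathsf q}\,(\sum_k\|u_k\|^2)^{1/2}$, with $c$ absolute.

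**Lemma 13** *Fix real numbers $p_k$ and points $\omega_k$ with $\|\omega_k\|\leqslant L\sqrt d$. Let $e=\sum_k\epsilon_kp_k\delta_{\omega_k}$. For $2\leqslant\mathsf q\leqslant L^2$,*
$$\|N_0(e)\|_{L^{\mathsf q}}^2\lesssim d\sum_kp_k^2,\qquad\|N_{i,r}(e)\|_{L^{\mathsf q}}^2\lesssim d\sum_kp_k^2\,\mathbf 1\{\omega_k\in S_i(2rL\sqrt d)\}.$$

**Proof** By (2), only the points in the indicated slab contribute to $N_{i,r}$. Each $p_kR_{i,x}(\omega_k)$ is a 1-Lipschitz function of $p_k\langle\omega_k,x-x_i\rangle$ that vanishes at 0. Contraction bounds the $L^{\mathsf q}$ norm of $N_{i,r}(e)$ by that of $4\|\sum_k\epsilon_kp_k\omega_k\|$, the sum being restricted to the slab. The Khintchine–Kahane inequality concludes. The proof for $N_0$ is the same, without the slab. ∎

**Lemma 14** *For $P\in L^2$ and $n$ independent samples, let*
$$\hat P=\frac1n\sum_{k}P(\xi_k,g_k)\,\mathbf 1\{\|\omega_k\|\leqslant L\sqrt d\}\,\delta_{\omega_k}.$$
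*Then*
$$\mathbb EN(\hat P-P)\lesssim\sqrt{\frac dn}\,\|P\|_{L^2}+\frac{d^{3/4}}{\sqrt n}\Big(\frac1s\sum_i\|P\|_{(i)}^2\Big)^{1/2}.$$

**Proof** The bias $N(\mathbb E\hat P-P)$ is a negligible multiple of $\|P\|_{L^2}$. Since $N$ is a seminorm, symmetrization reduces the problem to the measure $e$ obtained by inserting Rademacher signs in $\hat P$. We apply Lemma 13 conditionally on the samples.

The maximum of $N_0(e)$ and the $N_{i,r}(e)$ involves at most $m$ variables, and $m^{1/L}\leqslant3$. Taking $\mathsf q=L$, its expectation is therefore $\lesssim\sqrt{d/n}\,\|P\|_{L^2}$.

Taking $\mathsf q=2$ and using $2rL\sqrt d\geqslant\tau$, we get
$$\mathbb EN_{i,r}(e)^2\lesssim\frac dn\,\mathbb E[P^2\mathbf 1_{S_i(2rL\sqrt d)}]\lesssim\frac{r\,d^{3/2}}{n}\|P\|_{(i)}^2 .$$
It remains to divide by $sr$ and sum over $i$ and $r$. ∎

## Appendix F. Proof of Theorems 3 and 4: a golfing scheme with cusps

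Call a measure $\pi$ supported on the samples *admissible* if $\sigma_i\pi[R_{i,x}]\leqslant0$ for all $i$ and all $x$ with $\|x-x_i\|<r_0$. Admissible measures form a convex cone.

Since $r_0L\sqrt d\leqslant\tau$, (2) gives a sufficient condition. The measure $\pi$ is admissible if its atoms have norm at most $L\sqrt d$ and, for each $i$, its nonzero weights in $S_i(\tau)$ have sign $-\sigma_i$.

### F.1 Step I: The golfing scheme

**Lemma 15** *Given a state $q$ and $n\gtrsim m$ fresh samples, one can construct an admissible measure $\hat\pi$, with weights $p$, such that*
$$\mathbb EN(\hat\pi-P_q)\lesssim\gamma\|q\|,\qquad\mathbb E\|p\|_m\lesssim\sqrt s\,\|q\| .$$

**Proof** By homogeneity, assume $\|q\|=1$. Let $\mathcal B_j=S_j(\tau)\setminus\bigcup_{l\neq j}S_l(\tau)$, and set
$$D=\mathbf 1_{\mathcal B}P_q+\sum_j\sigma_j\mathsf C_j\mathbf 1_{\mathcal B_j},\qquad P=P_q-D+D^\flat .$$
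On $\mathcal B$, we have $P=-\sum_j\sigma_j\mathsf C_j\mathbf 1_{\mathcal B_j}$. Hence $\sigma_iP\leqslant0$ on $S_i(\tau)$, and the measure $\hat\pi=\hat P$ of Lemma 14 is admissible.

For each $i$, write
$$D=\mathbf 1_{\mathcal B}(P_q+\sigma_i\mathsf C_i)+\sum_{j\neq i}\sigma_j\mathsf C_j\mathbf 1_{\mathcal B_j}-\sigma_i\mathsf C_i\mathbf 1_{\mathcal B\setminus\mathcal B_i}.$$The first two terms have $\|\cdot\|_{(i)}$-norm $\lesssim\sqrt s$. For the first, this is Lemma 10(a). For the second, it follows from Lemma 8(b) and the disjointness of the $\mathcal B_j$.

As $\mathcal B\setminus\mathcal B_i=\bigcup_{l\neq i}S_l(\tau)$, Lemma 8(b) shows that the third term has squared $L^2$ norm $\lesssim s\tau\kappa_i^2$. Using $\|\cdot\|_{(i)}\leqslant\|\cdot\|_{L^2}/\sqrt\tau$ and $\kappa_i\leqslant\sqrt s$, we obtain
$$\|D\|_{L^2}\lesssim\sqrt s,\qquad\|D\|_{(i)}\lesssim\sqrt s\,(1+\kappa_i).$$
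Since $\sum_i\kappa_i^2\leqslant s$, Lemma 12 gives $N(P-P_q)\lesssim\sqrt{s\tau}$.

Lemmas 10 and 12 also give $\|P\|_{L^2}\lesssim\sqrt s$ and $\|P\|_{(i)}\lesssim(1+\kappa_i)/\sqrt\tau$. By Lemma 14,
$$\mathbb EN(\hat\pi-P)\lesssim\sqrt{d^{3/2}/(n\tau)} .$$
The first claim now follows from (4). The second follows from $\mathbb E\|p\|_m^2\leqslant(m/n)\|P\|_{L^2}^2$. ∎

**Lemma 16** *Fix a state $q=(v,c)$ with $\|q\|\leqslant1$, and a set of at least $m/3$ sample indices. With probability at least $1-e^{-2L}$, there is an admissible $\pi$ supported on these samples, with weights $p$, such that*
$$\|\Psi\pi-v\|_\infty\leqslant m^{-3},\qquad\Gamma(\pi-P_q)\lesssim\gamma,\qquad\|p\|_m\lesssim\sqrt s.\tag{14}$$

**Proof** Let $J=\lceil8L\rceil$. Form $\lceil3L\rceil$ disjoint groups of samples, each made of $J+1$ blocks of equal size $n\gtrsim m$. Within one group, start from $q_0=q$. For $l=0,\dots,J$, apply Lemma 15 to $q_l$ on block $l$ to obtain $\hat\pi_l$, and put
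$$e_l=\hat\pi_l-P_{q_l},\qquad q_{l+1}=q(e_l).$$

Block $l$ is independent of $q_l$. Lemmas 10(b) and 15 therefore give
$$\mathbb E\|q_{l+1}\|\lesssim\mathbb EN(e_l)\lesssim\gamma\,\mathbb E\|q_l\| .$$
For large $C_1$, we deduce $\mathbb E\|q_l\|\leqslant2^{-l}$ and $\mathbb EN(e_l)\lesssim\gamma2^{-l}$.

The measure $\pi=\sum_l\hat\pi_l$ is admissible. Since $2^{-J}\leqslant m^{-5}$, Markov's inequality shows that, with probability at least $1/2$,
$$\sum_lN(e_l)\lesssim\gamma,\qquad N(e_J)\leqslant m^{-4},\qquad\|p\|_m\lesssim\sqrt s .$$
On this event, use the identity
$$\pi-P_q=\sum_{l<J}\big(e_l+P_{q(e_l)}\big)+e_J .$$
Lemma 10(b) controls each term of the sum. For the last term, $\|\Psi e_J\|_\infty\leqslant2N(e_J)$ and $\Gamma(e_J)\leqslant N(e_J)/r_0\leqslant m^{-3}$. This proves (14).

The groups are independent, so they all fail with probability at most $2^{-3L}\leqslant e^{-2L}$. ∎

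### F.2 Step II: Correcting the approximate certificate

Apply Lemma 16 to the states $(b,0)$, where $b$ runs over the coordinate vectors of $(\mathbb R^{d+1})^{s+1}$ and their opposites. The resulting measures $\pi_b$ satisfy $\|\Psi\pi_b-b\|_1\leqslant1/2$ and $\Gamma(\pi_b)\lesssim1$, where $\|\cdot\|_1$ is the entrywise $\ell^1$ norm.

Any vector $u$ is a nonnegative combination of the $b$, with total coefficient $\|u\|_1$. Replacing each $b$ by $\Psi\pi_b$ leaves a residual of norm at most $\|u\|_1/2$. Iterating, we can write
$$u=\sum_b\vartheta_b\Psi\pi_b,\qquad\vartheta_b\geqslant0,\qquad\sum_b\vartheta_b\leqslant2\|u\|_1 .$$

For $\pi$ as in (14), take $u=v-\Psi\pi$, so that $\|u\|_1\leqslant m^{-2}$. Adding $\sum_b\vartheta_b\pi_b$ to $\pi$ preserves admissibility and the bounds (14), and gives $\Psi\pi=v$ exactly.

### F.3 Summary

Apply Steps I and II to $q^\star$. Apply them also to the $2s$ states whose only nonzero entry is $v_j=\epsilon x_j$, with $\epsilon=\pm1$. In all, Lemma 16 is used at most $m$ times, including the two uses below. Together with the conditioning (5) and the rare events, the failure probability is at most $\rho$.

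**Exact recovery.** Let $\pi$ be the measure obtained for $q^\star$, and let $\eta=\eta_\pi$. By (1), $\eta$ is even and $\eta(x_i)=\sigma_i$. Let $x\in\mathcal X_i^+$.

- If $\delta(x)<r_0$, admissibility gives $\sigma_i\eta(x)\leqslant\langle x_i,x\rangle=1-\delta(x)^2/2$.
- If $\delta(x)\geqslant r_0$, then $\Psi(\pi-P_{q^\star})=0$ and (1) give
$$\sigma_i\eta(x)\leqslant\sigma_i\eta_{P_{q^\star}}(x)+\Gamma(\pi-P_{q^\star})\,\delta(x)^2 .$$
- In both cases, $\sigma_i\eta(x)\geqslant\sigma_i\eta_{P_{q^\star}}(x)-\Gamma(\pi-P_{q^\star})$.

By Lemma 9, Lemma 10(c) and (14), condition (i) of Theorem 1 holds with $A\lesssim1$ once $C_1$ is large enough.

Now let $\pi'$ be the measure obtained for the state $v_j=\epsilon x_j$. The function $\psi=\eta_{\pi'}-\epsilon\mathbf 1_{\mathcal X_j}$ is even. On $\mathcal X_i^+$, it equals
$$\pi'[R_{i,x}]-\epsilon\,\mathbf 1_{i=j}\,\delta(x)^2/2 .$$
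Admissibility and $\Gamma(\pi')\lesssim1$ give condition (ii).

The $\omega_k$ span $\mathbb R^{d+1}$ almost surely, so Theorem 1 proves Theorem 3. In case (a) of Theorem 4, $\|\varepsilon-\lambda p\|_m\lesssim\lambda\sqrt s$, so it proves that case too.

**Gaussian noise.** In case (b), we have $\lambda\geqslant\varsigma\sqrt\tau$. We absorb most of the noise into the certificate. By Gaussian and binomial tail bounds, the following hold outside a rare event:

- All samples satisfy $|\varepsilon_k|\leqslant L\varsigma$ and $\|\omega_k\|\leqslant L\sqrt d$.
- The number of samples in $\mathcal B$ is $\lesssim ms\tau$.
- The number of samples in each $S_i(2rL\sqrt d)$ is $\lesssim mr\sqrt d$.

Split the indices into two sets $I_1,I_2$, each of size at least $m/3$. For $a=1,2$, let
$$e^{(a)}=\frac1{\lambda m}\sum_{k\in I_a,\ \omega_k\notin\mathcal B}\varepsilon_k\,\delta_{\omega_k}.$$
Outside the rare event, these measures are admissible. Apply Lemma 13 with $\mathsf q=L^2$, conditionally on the inputs and on the $|\varepsilon_k|$. By Markov's inequality and (4), outside another rare event,
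$$N_0(e^{(a)})\lesssim\gamma,\qquad N_{i,r}(e^{(a)})\lesssim\frac{\varsigma d^{3/4}\sqrt r}{\lambda\sqrt m}\leqslant\gamma\sqrt r .$$
Thus $N(e^{(a)})\lesssim\gamma$, and $\|q(e^{(a)})\|\leqslant1$ for large $C_1$.

The state $q(e^{(a)})$ is independent of the samples in $I_{3-a}$. Apply Lemma 16 to it on those samples, and then Step II. By Lemma 10(b), we obtain an admissible $\pi^{(a)}$, with weights of norm $\lesssim\sqrt s$, such that
$$\Psi(e^{(a)}+\pi^{(a)})=0,\qquad\Gamma(e^{(a)}+\pi^{(a)})\lesssim\gamma .$$

The verification of condition (i) therefore applies unchanged to $\pi+\sum_a(e^{(a)}+\pi^{(a)})$. The weights $\tilde p$ of this measure satisfy
$$\|\varepsilon-\lambda\tilde p\|_m\lesssim\big\|(\varepsilon_k\mathbf 1_{\omega_k\in\mathcal B})_k\big\|_m+\lambda\sqrt s\lesssim\varsigma\sqrt{s\tau}+\lambda\sqrt s\lesssim\lambda\sqrt s .$$
Theorem 1 now proves case (b). ∎

## Appendix G. Proof of Theorem 5

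Here $c$ and $C_2$ denote positive absolute constants. Put
$$t_{ik}=\langle z_k,w_i\rangle,\qquad u=\frac{C_2\log s}{s},\qquad F_k=\sum_i\sigma_i\,(t_{ik})_+ .$$
Note that $m\leqslant s^{5/2}$. We choose $C_2$ large, then $c_0$ small and $C_0$ large. Each of the three events below then has probability at least $1-1/(3s)$.

**Separation.** Concentration on the sphere gives $|\langle w_i,w_j\rangle|\leqslant1/2$ for all $i\neq j$. The model is then $\frac13$-acceptable.

**Nearby hyperplanes.** We have $\|z_k\|\leqslant2\sqrt d$ for all $k$, except with probability $me^{-cd}$. Given such a $z_k$, the $t_{ik}$ are i.i.d. and sub-Gaussian with an absolute constant, and $\mathbb P(|t_{ik}|\leqslant u)\geqslant cu$. The signs are balanced, so $F_k$ is conditionally centered. Hoeffding's inequality and a union bound give the following for every $k$:

- $|F_k|\leqslant C_2\sqrt{s\log s}$.
- There is a neuron $i$ of each sign with $0<|t_{ik}|\leqslant u$.

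**Isolating one sample.** We claim that, whenever $|t_{ik}|\leqslant u$, there is $h\perp w_i$ with
$$\langle z_k,h\rangle=2t_{ik},\qquad\|h\|\leqslant\frac{4|t_{ik}|}{\sqrt d},\qquad|\langle z_l,h\rangle|\leqslant|t_{il}|\quad\text{for all }l\neq k.\tag{15}$$

Let $I_i=\{l\ ;\ |t_{il}|\leqslant20u\sqrt{\log s/d}\}$. Its expected size is at most $20c_0C_2d\leqslant d/12$. Hence $|I_i|\leqslant d/2$, except with probability $2^{-d/2}$.

Condition on $w_i$ and on $(t_{il})_l$. The components of the $z_l$ orthogonal to $w_i$ remain independent standard Gaussian vectors. Let $o$ be the projection of $z_k$ onto the orthogonal complement of $w_i$ and $\{z_l\ ;\ l\in I_i\setminus\{k\}\}$.

Then $\|o\|^2$ is a chi-square variable with at least $d/2-1$ degrees of freedom, so $\|o\|^2\geqslant d/4$ except with probability $e^{-cd}$. For $l\notin I_i\cup\{k\}$, independence gives $|\langle z_l,o\rangle|\leqslant5\sqrt{\log s}\,\|o\|$, except with probability $2s^{-12}$. After a union bound over $i$, $k$ and $l$, the vector $h=2t_{ik}\,o/\|o\|^2$ satisfies (15).

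**Conclusion.** Work on these three events, and suppose that some solution of $(\mathcal P_0)$ represents $f_{\mu_0}$. By Theorem 3, $\mu_0$ solves $(\mathcal P_0)$ for some larger sample. It therefore has the smallest total variation among all representations of $f_{\mu_0}$, and so it is also a solution for the present sample.

The optimal value of $(\mathcal P_0)$, as a function of the data, is a norm on the finite-dimensional range of $\Phi$. A supporting functional of this norm at $\Phi\mu_0$ gives a function
$$\eta(x)=\sum_kp_k\langle\omega_k,x\rangle_+\quad\text{with}\quad|\eta(x)|\leqslant\|x\|\ \text{ and }\ \eta(x_i)=\sigma_i .$$

For each $k$ with $p_k\neq0$, choose $i$ with $\sigma_i=\operatorname{sign}(p_k)$ and $0<|t_{ik}|\leqslant u$. Take $h$ from (15). Only sample $k$ contributes to the second difference of $\eta$ at $x_i$ in the direction $(h,0)$. Therefore
$$|p_k|\,|t_{ik}|=\sigma_i\big[\eta(w_i+h,0)+\eta(w_i-h,0)-2\eta(w_i,0)\big]\leqslant2\sqrt{1+\|h\|^2}-2\leqslant\frac{16\,t_{ik}^2}{d}.$$
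Thus $|p_k|\leqslant16u/d$ for every $k$. Since $d\leqslant s$,
$$s=\sum_i\sigma_i\eta(x_i)=\sum_kp_kF_k\leqslant\frac{16\,C_2^2\,m\,(\log s)^{3/2}}{d\sqrt s}\leqslant16\,C_2^2\,c_0\,s .$$
This is a contradiction when $c_0<1/(16C_2^2)$. ∎
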